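# Worst-Disparity Feedback: Tight Retraining Bounds for Fair Batch Selection with a Fixed Number of Disparities

Claude

*Autonomous unpublished manuscript*

## Abstract

FairBatch adjusts the sampling weights of sensitive groups using one symbol per round: which of $d$ disparities is largest, and its sign. Its authors prove convergence for $d=1$, with $O(1/\varepsilon)$ exact retrainings. We determine how far any update rule based on this symbol can be improved. Assume that retraining is exact, that the disparities are Lipschitz in the weights, and that some exactly fair weights lie a fixed distance from the boundary. Then, for every fixed $d$, reaching disparity $\varepsilon$ takes $\Theta(\log^d(1/\varepsilon))$ retrainings in the worst case. The lower bound holds for randomized rules and strongly convex losses of condition number at most 3. It holds even if the rule also receives the outer objective, its exact hypergradient, and all its higher derivatives. The matching rule is deterministic and needs no convexity of the losses, but its constant factor grows very quickly with $d$.

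## 1 Introduction

Changing how often each group is sampled is one of the simplest ways to make a model fairer. Roh et al. (2021) formulate this as bilevel optimization. The inner problem trains a model under sampling weights $\lambda$, and the outer problem minimizes the largest of $d$ disparities. Their algorithm, FairBatch, finds the largest disparity and moves the corresponding weight by a fixed step.

Their analysis leaves two questions. First, it covers only $d=1$, whereas equalized odds already has $d=2$. For $d=1$, bisection improves the fixed-step rule to $O(\log(1/\varepsilon))$ retrainings. What is the best possible rate for larger $d$? Second, FairBatch is derived by discarding all but one sign of the hypergradient. How many retrainings would the exact hypergradient save?

We answer both questions. The table summarizes the results for fixed $d$, exact retraining, Lipschitz disparities, and fair weights bounded away from the boundary.

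| What the rule sees after a retraining | Retrainings to reach disparity $\varepsilon$ |
|---|---|
| Index and sign of the largest disparity | $\Theta(\log^d(1/\varepsilon))$ (this paper) |
| The above, plus all local information about the outer objective | $\Theta(\log^d(1/\varepsilon))$ (this paper) |
| Exact values of all $d$ disparities | $O(\log(1/\varepsilon))$ (classical) |

The exact hypergradient therefore saves at most a factor depending on $d$ in the worst case. The costly loss of information happens earlier, when the smaller disparities are dropped by taking a maximum.

The lower bound hides each disparity in a thin layer around the zero set of the next one. The upper bound cannot use ordinary nested bisection, because the rule does not choose which disparity it hears about. It performs a topological search in the space of directions instead.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B(q,r)$ for a closed Euclidean ball, and $e_i$ for the $i$-th standard basis vector. For a vector $z$, the first $k-1$ coordinates are $z_{<k}$ and the first $k$ are $z_{\le k}$. Two functions have the same *germ* at a point if they agree on some neighborhood of it.

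## 2 Bilevel Optimization with Limited Feedback

**The problem.** We use the formulation of Roh et al. (2021, Sec. 3.2) with unit weight ranges. For $\lambda\in\Lambda=[0,1]^d$, let

$$w_\lambda\in\arg\min_w\ \sum_{i=1}^d\big[\lambda_if_i(w)+(1-\lambda_i)g_i(w)\big]+h(w).$$

The disparities and the outer objective are

$$G_i(\lambda)=g_i(w_\lambda)-f_i(w_\lambda),\qquad F(\lambda)=\max_i|G_i(\lambda)|.$$

Comparing $w_\lambda$ with $w_\mu$ in both inner problems, and adding the two inequalities, shows that $G$ is monotone:

$$\langle G(\lambda)-G(\mu),\lambda-\mu\rangle\ge0. \tag{1}$$

This does not require convex losses. An *$(L,\sigma)$-instance*, with $0<\sigma\le1/2$, is one in which $G$ is $L$-Lipschitz and $G(\lambda^*)=0$ for some $\lambda^*\in[\sigma,1-\sigma]^d$.

**Update rules.** A rule chooses weights adaptively. Each choice costs one *retraining* and returns feedback, which is the rule's only access to the instance. The rule *succeeds*, and is stopped, when it retrains at a point with $F(\lambda)\le\varepsilon$.

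**Sign feedback.** The rule receives $v(\lambda)=\operatorname{sign}(G_{i^*}(\lambda))\,e_{i^*}$, where $i^*$ is the first index maximizing $|G_i(\lambda)|$. FairBatch is the rule $\lambda\leftarrow\lambda-\alpha v(\lambda)$.

**Local feedback.** Fix $\rho\in(0,1]$. With *$\rho$-local feedback*, the rule receives every index $i$ with $|G_i(\lambda)|\ge\rho F(\lambda)$, together with the germ of $G_i$ at $\lambda$. Even for $\rho=1$, this determines the sign feedback and the germ of $F$. In particular, it determines the exact hypergradient.

**Remark 1.** If the whole vector $G(\lambda)$ is revealed and $\varepsilon\le L$, the center-of-gravity method succeeds in $O(d\log(dL/(\sigma\varepsilon)))$ retrainings. This is a standard consequence of duality; see Sec. A.5.

## 3 An Optimal Update Rule

Our rule needs only a direction that makes an acute angle with $G$. For $c\in(0,1]$, *$c$-direction feedback* returns any vector $v$ with $|v|\le1$ and $\langle G(\lambda),v\rangle\ge c|G(\lambda)|$, possibly chosen adversarially. Sign feedback has this property with $c=1/\sqrt d$.

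**Theorem 1 (Upper bound).** *Fix $d$, $c$ and $\sigma$. There is a deterministic rule with $c$-direction feedback that succeeds on every $(L,\sigma)$-instance within $O(\log^d(2+L/\varepsilon))$ retrainings. The hidden constant depends only on $d$, $c$ and $\sigma$.*

### 3.1 Good Directions

Call a vector $u$ *$(q,r,\theta)$-good* if some $p\in\Lambda\cap\mathbb B(q,r)$ satisfies

$$\langle G(p),u\rangle>\theta|G(p)|.$$

We call $p$ a *witness*. The rule need not know it. A good vector is never zero.

Different good vectors may have different witnesses, so their average need not be good. The following lemma shows that it is good when the second vector is found by travelling along the first.

**Lemma 1 (Transport).** *Let $\theta\in(0,1]$, $r>0$, $|u|,|v|\le1$ and $R=16r/\theta^2$. Suppose that $u$ is $(q,r,\theta)$-good and $v$ is $(q+Ru,r,\theta)$-good. Then every vector on the segment $[u,v]$ is $(q,R+r,\theta^2/8)$-good.*

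### 3.2 Filling Cycles of Good Directions

A *$j$-simplex* is an ordered tuple of $j+1$ points of $\mathbb R^d$, with repetitions allowed. The empty tuple is the only $(-1)$-simplex. A *$j$-chain* is a finite sum of $j$-simplices modulo 2. The boundary $\partial$ of a simplex is the sum of the tuples obtained by deleting one entry. A *cycle* is a chain with zero boundary.

The *support* of a chain is the union of the convex hulls of its simplices. A chain is $(q,r,\theta)$-good if every vector in its support is. Set

$$\theta_0=c/2,\qquad \theta_j=\theta_{j-1}^2/8,\qquad C_j=33/\theta_{j-1}^2.$$

**Lemma 2 (Filling).** *There are finite subsets $V_0\subseteq\dots\subseteq V_d$ of the unit ball, depending only on $d$ and $c$, and procedures $\mathrm{Fill}_1,\dots,\mathrm{Fill}_d$ with the following property. Let $Z$ be a $(q,r,\theta_{j-1})$-good $(j-1)$-cycle with vertices in $V_{j-1}$, where $r>0$ and $\mathbb B(q,C_jr)\subseteq\Lambda$. Then $\mathrm{Fill}_j(Z,q,r)$ uses $O(\log^j(2+L/\varepsilon))$ retrainings. Unless one of them succeeds, it returns a $(q,C_jr,\theta_j)$-good $j$-chain with vertices in $V_j$ and boundary $Z$.*

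The rule of Theorem 1 triangulates a box around $\lambda^*$ with a constant number of simplices. It retrains at the vertices, and then fills in directions along edges, triangles, and so on. If this process finished without success, a sphere around the origin would bound a chain avoiding the origin, which is impossible. The proofs are in Appendix A.

**Remark 2.** The sets $V_j$ grow very quickly. Theorem 1 identifies the optimal rate, and we do not propose the rule as a practical sampler.

## 4 A Matching Lower Bound

**Theorem 2 (Lower bound).** *There is an absolute constant $C$ such that the following holds for all $d\ge1$, $\rho\in(0,1]$ and $0<\varepsilon\le(\rho/(2d))^{Cd}$. Suppose that a randomized rule with $\rho$-local feedback succeeds within $T$ retrainings with probability at least $1/2$ on every $(3/2,1/4)$-instance. Then*

$$T\ge\left(\frac{\log(1/\varepsilon)}{Cd}\right)^d.$$

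*This remains true if $w\in\mathbb R^d$, $h=0$, and all $f_i,g_i$ are $C^\infty$ with Hessians between $\frac{2}{3d}I$ and $\frac2dI$.*

In the region that matters, $G_d$ dominates except in a thin layer around a random hypersurface. Inside that layer, $G_{d-1}$ dominates except near a second hypersurface, and so on. Reaching a layer at a new location costs about $\log(1/\varepsilon)/d$ observations at its level, and yields one observation at the next level. Appendix B shows that these costs multiply, even though exact derivatives can help a rule follow a layer once it has found it.

Local feedback determines sign feedback, so the two theorems combine.

**Corollary 1.** *Fix $d$ and $\rho$. On $(3/2,1/4)$-instances, the optimal number of retrainings is $\Theta(\log^d(1/\varepsilon))$ as $\varepsilon\to0$. This holds for sign feedback and for $\rho$-local feedback, with or without randomization.*

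**Remark 3.** The constant in Theorem 2 does not depend on $d$. Take $\rho=1$ and $\varepsilon=(2d)^{-3Cd}$. Then a rule using only local feedback needs at least $2^d$ retrainings. By Remark 1, $O(d^2\log(2d))$ suffice with the full disparity vector.

## 5 Related Work

**Model fairness.** The formulation and the sign feedback are due to Roh et al. (2021), whose Lemma 1 contains the one-dimensional form of (1). Treating weights as Lagrange multipliers is standard (Agarwal et al., 2018; Cotter et al., 2019). Those methods read every constraint violation, so Theorem 2 does not apply to them. Roy et al. (2023) and Tanji et al. (2026) optimize scalarization weights through hypergradients. Theorem 2 limits that approach when the outer objective is the largest disparity and only its local behavior is used.

**Optimization with partial gradients.** Sign feedback is the information behind greedy Gauss–Southwell coordinate selection, whose usual rates depend polynomially on the condition number (Nutini et al., 2015). Karabag et al. (2021) and Basu et al. (2023) obtain polylogarithmic rates from signs of directional derivatives or from gradient bits. There the algorithm chooses the question, so it can recover an accurate gradient direction at a single point. Anikin et al. (2026) study box splitting from the full sign vector. In Theorem 1, the returned direction may have a constant angular error that repetition cannot reduce.

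**Fixed-point search.** Nested bisection gives $\log^d$ bounds for Tarski fixed points (Dang et al., 2011). The idea of hiding each comparison of one search behind another search appears in the $\log^2$ lower bound of Etessami et al. (2020) and in the composition argument of Liu and Wang (2026). We borrow this idea and realize it with smooth convex losses and exact germs. For general Lipschitz maps, finding a Brouwer fixed point takes polynomially many queries in $1/\varepsilon$ when $d\ge2$ (Hirsch et al., 1989). Lemma 1, a quantitative form of Minty's (1962) monotonicity argument, is what avoids that barrier. The cone and subdivision constructions are standard (Hatcher, 2002).

## 6 Conclusion

Under exact retraining, Lipschitz disparities and interior fair weights, the best rule based on FairBatch's feedback needs $\Theta(\log^d(1/\varepsilon))$ retrainings for fixed $d$. Exact hypergradients do not change this rate, while reading all the disparities does. The hard instances are constructed convex losses, and we make no lower-bound claim for logistic regression. The optimal dependence on $d$ remains open.

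## A Appendix – Upper Bound

In Secs. A.2–A.4 we assume that no retraining succeeds, since otherwise the rule has finished. Thus $|G|>\varepsilon$ at every point where we retrain.

Let $V_0$ be a finite $c/4$-net of the unit ball. The *label* at $x$ is the feedback at $x$, rounded to $V_0$. It is $(x,0,\theta_0)$-good.

We use two standard constructions (Hatcher, 2002, proof of Proposition 2.21).

- **Cones.** The chain $u*X$ is obtained by prepending $u$ to each simplex of $X$. If $X$ is a cycle, then $\partial(u*X)=X$.
- **Subdivision.** The $m$-fold barycentric subdivision $\mathrm{Sd}^m$ commutes with $\partial$ and multiplies the diameters of $j$-simplices by at most $(j/(j+1))^m$. For a cycle $Z$, there is an explicit chain $T_mZ$ with $\partial T_mZ=Z+\mathrm{Sd}^mZ$. Both $\mathrm{Sd}^mZ$ and $T_mZ$ lie in the support of $Z$. Their vertices come from the first $m$ subdivisions of the simplices of $Z$.

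### A.1 Proof for Lemma 1

Let $p$ and $p'$ be witnesses for $u$ and $v$. Both lie in $\mathbb B(q,R+r)$. We have $p'-p=R(u+e)$ with $|e|\le2r/R=\theta^2/8$.

Since $|e|<\theta$, we get $\langle G(p),u+e\rangle>0$. By (1), $\langle G(p'),u+e\rangle>0$ as well. Hence

$$\langle G(p'),u\rangle\ge-\tfrac{\theta^2}{8}|G(p')|.$$

Let $u_t=(1-t)u+tv$. For $t\ge\theta/4$,

$$\langle G(p'),u_t\rangle>\big(\tfrac{\theta^2}{4}-\tfrac{\theta^2}{8}\big)|G(p')|.$$

For $t\le\theta/4$,

$$\langle G(p),u_t\rangle>\big(\tfrac{3\theta}{4}-\tfrac{\theta}{4}\big)|G(p)|.$$

In both cases $u_t$ has a witness with parameter $\theta^2/8$. ∎

### A.2 Labeling a Complex

Suppose that $\mathrm{Fill}_1,\dots,\mathrm{Fill}_n$ have been constructed, where $n\ge0$. Put $D_0=1$ and $D_i=C_iD_{i-1}+1$. Let $\mathcal K$ be a finite collection of simplices of diameter at most $\delta$, closed under taking faces. Assume that the $D_n\delta$-neighborhood of their convex hulls lies in $\Lambda$.

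We define a linear map $\varphi$ on the simplices of $\mathcal K$ of dimension at most $n$. It fixes the empty simplex and sends each vertex to its label. For an $i$-simplex $\tau$ with $i\ge1$ and first vertex $x_\tau$, set

$$\varphi\tau=\mathrm{Fill}_i(\varphi\partial\tau,\ x_\tau,\ D_{i-1}\delta).$$

Then $\partial\varphi=\varphi\partial$, and the following holds.

> **(P1)** If $\tau$ is an $i$-dimensional face of $\tau'\in\mathcal K$, then $\varphi\tau$ has vertices in $V_i$ and is $(x,D_i\delta,\theta_i)$-good for every $x\in\operatorname{conv}\tau'$.

Both claims follow by induction on $i$, and they are immediate for $i=0$. The claims for $i-1$ show that $\varphi\partial\tau$ is a cycle and a valid input to $\mathrm{Fill}_i$. The output has witnesses within $C_iD_{i-1}\delta$ of $x_\tau$, and $|x-x_\tau|\le\delta$.

Next, let $\iota:\mathbb R^d\to\mathbb R^d$ be an affine map, applied to simplices vertex by vertex. Define a linear map $J$, on the same simplices as $\varphi$, by

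$$J\emptyset=0,\qquad J\tau=\iota(x_\tau)*(\iota\tau+\varphi\tau+J\partial\tau).$$

By induction, the chain in parentheses is a cycle. Therefore

$$\partial J+J\partial=\iota+\varphi. \tag{2}$$

Also by induction, each simplex of $J\tau$ consists of vertices of $\iota\tau$ and of at most one simplex of a chain $\varphi\tau''$, where $\tau''$ is a face of $\tau$. Combining this with (P1) gives:

> **(P2)** Every point in the support of $J\tau$ lies on a segment $[\iota(x),v]$, where $x\in\operatorname{conv}\tau$, $|v|\le1$, and $v$ is $(x,D_n\delta,\theta_n)$-good.

### A.3 Proof for Lemma 2

We use induction on $j$. Write $\theta=\theta_{j-1}$, and fix $m$ with

$$2\left(\frac{j}{j+1}\right)^m\le\frac{\theta^2}{32D_{j-1}}.$$

Let $V_j$ consist of $V_{j-1}$ and all vertices in the first $m$ subdivisions of all $(j-1)$-simplices on $V_{j-1}$.

**The splitting step.** Given a nonzero $(q,r,\theta)$-good $(j-1)$-cycle $Z$ on $V_{j-1}$, put $R=16r/\theta^2$. We compute a decomposition

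$$Z=\partial H+\sum_\tau Z_\tau \tag{3}$$

with two properties:

- $H$ is a $(q,R+r,\theta_j)$-good $j$-chain on $V_j$.
- Each $Z_\tau$ is an $(x_\tau,r/2,\theta)$-good $(j-1)$-cycle on $V_{j-1}$, for a known point $x_\tau\in\mathbb B(q,R)$.

*Case 1 ($Lr\le\theta\varepsilon/4$).* Retrain at $q$, so that $|G(q)|>\varepsilon$. By the Lipschitz bound, every vertex $u$ of $Z$ satisfies

$$\langle G(q),u\rangle>\theta|G(q)|-2Lr\ge\tfrac\theta2|G(q)|.$$

So $q$ is a witness for every convex combination of these vertices. Take $H=u*Z$ for any vertex $u$ of $Z$, and leave the sum in (3) empty.

*Case 2 ($Lr>\theta\varepsilon/4$).* Let $\iota(x)=(x-q)/R$ and $X=\iota^{-1}\mathrm{Sd}^m(0*Z)$. The simplices of $X$ lie in $\mathbb B(q,R)$ and have diameter at most $\delta=r/(2D_{j-1})$. Apply Sec. A.2 to them and their faces, with $n=j-1$. Set

$$H=T_mZ+J\partial X,\qquad Z_\tau=\varphi\partial\tau\quad\text{for each simplex }\tau\text{ of }X.$$

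Since $\iota\partial X=\mathrm{Sd}^mZ$, identity (2) gives $\partial H=Z+\varphi\partial X$, which is (3). The cycles $Z_\tau$ are as required by (P1). The vertices of $H$ lie in $V_j$.

It remains to check that $H$ is good. The chain $T_mZ$ lies in the support of $Z$. By (P2), every point in the support of $J\partial X$ lies on a segment $[u,v]$, where $u$ is in the support of $Z$ and $v$ is $(q+Ru,r/2,\theta)$-good. Lemma 1 applies to this segment.

**The procedure.** We maintain a set $\mathcal N$ of $j$-simplices, initially empty. Call a cycle *filled* if it is the boundary of a sum of members of $\mathcal N$. This can be tested by linear algebra modulo 2.

> **Algorithm 1: $\mathrm{Fill}_j(Z,q,r)$**
>
> 1. If $Z$ is filled, return a sum of members of $\mathcal N$ with boundary $Z$. Otherwise set $(Z',q',r')=(Z,q,r)$.
> 2. Apply the splitting step to $(Z',q',r')$.
> 3. If $H$ contains a simplex outside $\mathcal N$, add the simplices of $H$ to $\mathcal N$ and go to step 1.
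> 4. Otherwise choose an unfilled $Z_\tau$, set $(Z',q',r')=(Z_\tau,x_\tau,r'/2)$, and go to step 2.

At step 4, $Z'$ is unfilled and $\partial H$ is filled. So an unfilled $Z_\tau$ exists by (3). In particular, Case 1 always causes $\mathcal N$ to grow.

Between two visits to step 1, the radii halve and each center moves by at most $16r'/\theta^2$. All witnesses, retrainings and balls needed by recursive calls therefore lie within $32r/\theta^2+r\le C_jr$ of $q$. Hence all calls are valid, and every member of $\mathcal N$ is $(q,C_jr,\theta_j)$-good.

Finally, we count. The set $\mathcal N$ grows at most $|V_j|^{j+1}$ times. Each growth takes $O(\log(2+L/\varepsilon))$ splitting steps, because $r\le1$. A cycle on $V_{j-1}$ has at most $|V_{j-1}|^j$ simplices. So each splitting step makes a bounded number of direct retrainings and of calls to $\mathrm{Fill}_i$ with $i<j$. The total is $O(\log^j(2+L/\varepsilon))$. ∎

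### A.4 Proof for Theorem 1

Triangulate $Q=[\sigma/2,1-\sigma/2]^d$ into simplices of diameter at most $\delta=\sigma\theta_d/(2D_d)$, using one global order on the vertices. Let $X$ be the sum of the $d$-simplices. The rule computes the map $\varphi$ of Sec. A.2 on this triangulation, with $n=d$. By Lemma 2, this costs $O(\log^d(2+L/\varepsilon))$ retrainings.

Suppose that none succeeds. For the analysis only, take $\iota(x)=x-\lambda^*$. By (2),

$$\iota\partial X=\partial(\varphi X+J\partial X). \tag{4}$$

The support of $\varphi X$ avoids $0$, since good vectors are nonzero.

Suppose that the support of $J\partial X$ contains $0$. By (P2), there are $x\in\partial Q$ and an $(x,\sigma\theta_d/2,\theta_d)$-good vector $v$ with $v=-t(x-\lambda^*)$ for some $t>0$. As $|v|\le1$ and $|x-\lambda^*|\ge\sigma/2$, we have $t\le2/\sigma$. Let $p$ be a witness for $v$. By (1), $\langle G(p),p-\lambda^*\rangle\ge0$, so

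$$\langle G(p),v\rangle\le t\,|x-p|\,|G(p)|\le\theta_d|G(p)|.$$

This contradicts the choice of $p$.

Thus (4) says that the boundary of the box $Q-\lambda^*$ bounds a chain in $\mathbb R^d\setminus\{0\}$. But this box contains $0$ in its interior, so its boundary is the nonzero class of $\widetilde H_{d-1}(\mathbb R^d\setminus\{0\};\mathbb F_2)$. Hence some retraining succeeds. ∎

### A.5 Details for Remark 1

Let $-\Phi(\lambda)$ be the optimal inner value. Then $\Phi$ is convex with gradient $G$, and its values on $\Lambda$ span at most $Ld/2$. The center-of-gravity method chooses its points using only gradients. Within $T$ steps it visits a point $\lambda$ with

$$\Delta:=\Phi(\lambda)-\Phi(\lambda^*)\le Ld\,(1-1/e)^{T/d}$$

(Bubeck, 2015, Theorem 2.1).

The point $(1-t)\lambda+t\lambda^*$ is at least $t\sigma$ from the boundary and has gap at most $\Delta$. A step of length $t\sigma$ against its gradient shows that this gradient has norm at most $\Delta/(t\sigma)+Lt\sigma/2$. Hence $|G(\lambda)|\le\Delta/(t\sigma)+2Lt\sqrt d$. Take $t=\varepsilon/(4L\sqrt d)$, and take $T$ large enough that $\Delta\le t\sigma\varepsilon/2$.

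## B Appendix – Lower Bound

All constants hidden by $O(\cdot)$ in this appendix are absolute.

### B.1 The Random Instance

**Scales.** Fix a smooth function $\chi$ with $\chi(t)=t$ for $|t|\le1/2$ and $\chi(t)=0$ for $|t|\ge1$. Fix $a\in(0,1/8]$ with $a\max|\chi''|\le1/4$. Put

$$M=\varepsilon^{-1/(6d)},\qquad B=\left\lfloor\frac{\log M}{4\log(4/a)}\right\rfloor,\qquad N=(4/a)^B.$$

If the constant $C$ in Theorem 2 is large enough, then $M$ exceeds any prescribed absolute constant, and

$$d/\rho\le M^{1/10},\qquad 1\le B\le N\le M^{1/4}. \tag{5}$$

For each *level* $k=1,\dots,d$, set

$$A_k=M^{-3d-2k},\qquad \ell_k=MA_k,\qquad s_k=M^{3(k-d)}.$$

Note that $s_kA_k=\varepsilon M^k$.

**Random fields.** Let $\eta:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to 1 on $[\frac1{2d},1-\frac1{2d}]$. Choose it with $\eta'=O(d)$ and $\eta''=O(d^2)$. For $x\in\mathbb R^{k-1}$ and $j=1,\dots,B$, define

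$$\omega_{k,j}(x)=\sin\Bigg(2\pi\sum_{t=0}^{d-1}\ \sum_{u\in\mathbb Z^{k-1}}U_{k,j,t,u}\prod_{i<k}\eta\Big(\frac{x_i}{\ell_k}-u_i-\frac td\Big)\Bigg).$$

The variables $U_{k,j,t,u}$ are independent and uniform on $[0,1]$. Each affects the field only on a cube of side $\ell_k$. For $k=1$, the domain is a single point and the product equals 1.

At most $d$ terms are nonzero near any point. So the first and second partial derivatives of $\omega_{k,j}$ are $O(d^2/\ell_k)$ and $O(d^4/\ell_k^2)$.

Each $x_i/\ell_k$ is at distance less than $\frac1{2d}$ from $\mathbb Z+t/d$ for at most one $t$. There are fewer than $d$ coordinates. Hence **at every $x$, some variable has coefficient exactly 1**.

**One level.** Fix $k$ and omit it from the notation. Let $b_j=A(a/4)^{j-1}$, so that $b_{B+1}=A/N$. Define

$$\xi_j=a\,b_j\,\omega_j,\qquad \gamma_j=\xi_1+\dots+\xi_j,\qquad\gamma_0=0,$$

$$P(x,y)=\sum_{j=1}^B\xi_j(x)\,b_j\,\chi\Big(\frac{y-\gamma_{j-1}(x)}{b_j}\Big).$$

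We have $|\gamma_j|\le A/4$. *Window $j$* is the set where $|y-\gamma_{j-1}(x)|\le b_j$, and window $B+1$ is the *layer*. The $j$-th term of $P$ is supported in window $j$. The windows are nested with room to spare:

$$|y-\gamma_j(x)|\le2b_{j+1}\quad\Longrightarrow\quad|y-\gamma_{j-1}(x)|\le\tfrac32ab_j<\tfrac12b_j. \tag{6}$$

In particular, $P$ vanishes for $|y|>A$.

**The losses.** Fix a smooth odd function $\kappa$ with $0\le\kappa'\le1$ that is the identity on $[-2,2]$ and constant on $[3,\infty)$. Write $\bar z_i=A_i\kappa(z_i/A_i)$, and define

$$\Psi(z)=\tfrac12|z|^2-\sum_{k=1}^dP_k(\bar z_{<k},\bar z_k).$$

Let $\Psi^*$ be the convex conjugate of $\Psi$. The instance is

$$f_i(w)=\tfrac1d\Psi^*(w)-\tfrac12s_iw_i,\qquad g_i(w)=\tfrac1d\Psi^*(w)+\tfrac12s_iw_i,\qquad h=0.$$

From now on, $z_i=s_i(\lambda_i-\frac12)$. The inner objective equals $\Psi^*(w)-\langle z,w\rangle$.

### B.2 Properties of the Instance

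**Lemma 3.** *Every realization is a $(3/2,1/4)$-instance with the losses described in Theorem 2. Moreover:*

1. *If $\bar z_{\le k}$ is outside the layer of level $k$, then $|G_k(\lambda)|\ge\varepsilon M^k/(2N)$.*
2. *If $|z_i|\le3A_i$, then $|G_i(\lambda)|\le5\varepsilon M^i$.*
3. *If $|z_i|>3A_i$, then $G_i=s_iz_i$ near $\lambda$.*

*Proof.* Consider one level, and put $\nu=d^2/M$. The first and second partial derivatives of $\xi_j$ are $O(\nu b_j/A)$ and $O(\nu^2b_j/A^2)$. Those of $\gamma_j$ are $O(\nu)$ and $O(\nu^2/A)$. By the chain rule, the $j$-th term of $P$ has

- $x$-derivatives $O(\nu b_j)$,
- mixed $xy$-derivatives $O(\nu)$,
- second $x$-derivatives $O(\nu^2)$.

Its second $y$-derivative is $\xi_j\chi''/b_j$. By (6), this is nonzero for at most one $j$ at any point. Thus $|\partial_y^2P|\le1/4$, all other second partial derivatives of $P$ are $O(B\nu)$, and its $x$-derivatives are $O(\nu A)$. Since $A_{k+1}=A_k/M^2$, the last bound gives

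$$\sum_{m>k}|\partial_kP_m|\le A_k/M^2. \tag{7}$$

Now consider $\nabla^2\Psi-I$. The terms $\partial_k^2P_k$ contribute a diagonal matrix of norm at most $1/4$. The other second derivatives contribute norm $O(d^2B\nu)$. The remaining terms are diagonal and involve $\kappa''(z_k/A_k)/A_k$. They occur only where $P_k$ vanishes identically, so they are $O(M^{-2})$ by (7). By (5), for large $M$,

$$\tfrac12I\preceq\nabla^2\Psi\preceq\tfrac32I.$$

So $\Psi^*$ is smooth, with Hessian between $\frac23I$ and $2I$. Also $w_\lambda=\nabla\Psi(z)$ and $G_i(\lambda)=s_i\partial_i\Psi(z)$. Since $s_i\le1$, the map $G$ is $3/2$-Lipschitz.

At $y=\gamma_B(x)$, (6) places every $\chi$ in its linear range, so $\partial_yP=\gamma_B(x)$. Hence $y\mapsto y-\partial_yP(x,y)$ vanishes at $\gamma_B(x)$ and has slope in $[3/4,5/4]$. Replacing $z_k$ by $\bar z_k$ does not change $P_k$. Writing $\Delta_k=|z_k-\gamma_{k,B}(\bar z_{<k})|$ and using (7), we get

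$$\tfrac34\Delta_k-A_k/M^2\ \le\ |\partial_k\Psi(z)|\ \le\ \tfrac54\Delta_k+A_k/M^2. \tag{8}$$

Suppose that $\bar z_{\le k}$ is outside the layer. Then $\Delta_k>A_k/N$, because either $z_k=\bar z_k$ or $|z_k|>2A_k$. The left side of (8) now gives claim 1. The right side gives claim 2. Claim 3 holds because $\kappa$ is locally constant there.

Finally, (8) gives $|\nabla\Psi(0)|\le10A_1$, so the minimizer of $\Psi$ has norm at most $20A_1$. The corresponding $\lambda^*$ is within $20A_1/s_1=20M^{-5}\le1/4$ of the center of $\Lambda$. ∎

### B.3 What a Retraining Reveals

We keep track of a set of *exposed* random variables. To *expose field $(k,j)$ at $x$* means to expose all its variables whose cubes meet the sup-norm ball of radius $\ell_k$ around $x$. All distances from here on are in the sup norm.

A *level-$k$ probe* is a point $(x,y)\in\mathbb R^{k-1}\times\mathbb R$. Each retraining creates the level-$d$ probe $\bar z$. A probe at level $k\ge1$ is processed as follows.

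1. For $j=1,\dots,B+1$, perform *test $j$*: check whether $|y-\gamma_{k,j-1}(x)|\le2b_{k,j}$. Stop processing at the first failed test. After passing test $j\le B$, expose field $(k,j)$ at $x$.
2. If all tests pass, and no earlier level-$(k-1)$ probe is within $4B\ell_k$ of $x$, create and process the level-$(k-1)$ probe $x$.

A level-0 probe is the single point of $\mathbb R^0$ and needs no processing. Every test uses only variables that are already exposed.

**Lemma 4.** *After a retraining has been processed, its $\rho$-local feedback is determined by the exposed variables. If $F(\lambda)\le\varepsilon$, then a level-0 probe exists.*

*Proof.* Let $k$ be the largest level at which $\bar z_{\le k}$ is outside the layer, with $k=0$ if there is none. Put $r_m=\sum_{i>m}4B\ell_i$. For $m\ge1$, (5) gives

$$r_m\le8BA_m/M\le A_m/(2N).$$

Each residual $y-\gamma_{m,j}(x)$ is 2-Lipschitz. So it changes by at most $A_m/N=b_{m,B+1}$ over distance $r_m$.

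We claim that for every $m\ge k$, some level-$m$ probe is within $r_m$ of $\bar z_{\le m}$. This is clear for $m=d$. Suppose that it holds for some $m>k$. As $\bar z_{\le m}$ is in the layer, the nearby probe satisfies test $B+1$, and hence all tests by (6). Step 2 then ensures that a level-$(m-1)$ probe lies within $r_m+4B\ell_m=r_{m-1}$ of $\bar z_{<m}$. This proves the claim.

Now let $m\ge\max(k,1)$, and consider the nearby probe. Since $r_m<\ell_m$, every field that it exposed is known on a neighborhood of $\bar z_{<m}$. If it passed all tests, it exposed all $B$ fields. If it failed test $j$, then $\bar z_{\le m}$ is outside window $j$. In that case the terms of $P_m$ from the $j$-th onward vanish nearby, and the earlier terms use only exposed fields.

In both cases, the exposed variables determine the germ of $P_m$ at $\bar z_{\le m}$ and whether this point is in the layer. Working down from level $d$, they determine $k$. Since $G_m$ involves only $P_m,\dots,P_d$, they also determine the germs of $G_m$ for all $m\ge\max(k,1)$.

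It remains to consider $i<k$. If $|z_i|>3A_i$, the germ of $G_i$ is known by Lemma 3. Otherwise Lemma 3 and (5) give

$$|G_i(\lambda)|\le5\varepsilon M^{k-1}<\rho\,\varepsilon M^k/(2N)\le\rho|G_k(\lambda)|,$$

so index $i$ is not reported. The feedback is therefore determined.

If $k\ge1$, then $F(\lambda)\ge\varepsilon M/(2N)>\varepsilon$. So success implies $k=0$, and the claim provides a level-0 probe. ∎

### B.4 Proof for Theorem 2

Fix the rule's random seed, and run it for at most $T$ retrainings on the random instance. By Lemma 4, each step of the whole process is determined by the variables exposed so far. Conditionally on the past, the unexposed variables are therefore still independent and uniform.

Let $n_k$ be the number of level-$k$ probes. Call an exposure of field $(k,j)$ at $x$ *fresh* if this field has not previously been exposed at a point within $2\ell_k$ of $x$. Let $E_k$ be the number of fresh exposures at level $k$.

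**Fresh exposures are few.** At a fresh exposure, the variable with coefficient 1 at $x$ was previously unexposed. So $\omega_{k,j}(x)$ is conditionally distributed as $\sin(2\pi U)$ with $U$ uniform. The next test requires this value to lie in a predetermined interval of length $4b_{k,j+1}/(ab_{k,j})=1$. That has probability at most $1/2$. Each probe fails at most one test, so

$$\mathbb E E_k\le2\,\mathbb En_k. \tag{9}$$

**New probes are expensive.** We claim that

$$B\,n_{k-1}\le n_k+E_k. \tag{10}$$

Call $x'$ the *base* of a level-$k$ probe $(x',y')$. The balls of radius $2B\ell_k$ around the level-$(k-1)$ probes are disjoint. It suffices to show that each contains the bases of $B$ level-$k$ probes or the locations of $B$ fresh exposures.

Suppose that the ball around $x$ contains the bases of fewer than $B$ probes. Then one of the shells

$$\{x':\ 2(i-1)\ell_k<\|x'-x\|_\infty\le2i\ell_k\},\qquad i=1,\dots,B,$$

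contains no base. Call a probe *inner* if its base is enclosed by this shell. Inner bases are more than $2\ell_k$ from all other bases.

The probe that created $x$ is inner, and it exposed all $B$ fields. For each field, the first exposure by an inner probe is fresh. This gives $B$ fresh exposures in the ball and proves (10).

**Conclusion.** By (9) and (10), $\mathbb En_{k-1}\le(3/B)\,\mathbb En_k$. Since $n_d\le T$, Lemma 4 gives

$$\Pr[\text{success}]\le\mathbb En_0\le T(3/B)^d.$$

This bound also holds after averaging over the seed. A rule that succeeds with probability at least $1/2$ on every instance must therefore have $T\ge(B/6)^d$. Finally,

$$B\ge\frac{\log(1/\varepsilon)}{48\,d\log(4/a)},$$

which proves the theorem for a sufficiently large absolute constant $C$. ∎
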